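# Large-Range Sensing Capacity for Markov Random Fields, and the Reliability of Planar Convolutional Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the sensing capacity of the best randomly placed sensors observing a binary two-dimensional Markov random field, in the limit where the sensor range grows and the distortion is exponentially small in the area that a sensor covers. Different sensors may use different sensing functions. For every strictly positive, translation-invariant field with finite-range interactions, and all binary-input symmetric noise, we prove an explicit formula with a strong converse. The formula is a lower bound for all discrete memoryless noise. It shows that the distortion exponent stays bounded away from zero as the rate approaches the Shannon limit, provided the field has finite specific heat. For equiprobable fields and the binary symmetric channel, we also solve the problem with planned sensor positions. This gives the error exponent of position-dependent two-dimensional convolutional codes on that channel. Unlike in one dimension, it is the same at every rate below capacity.

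## I. Introduction

We ask how many noisy sensors of limited range are needed to map a structured environment, when the sensing functions are chosen as well as possible. Shannon's theorem gives one limit. At vanishing distortion, the number $R$ of grid positions per sensor cannot exceed $C_W/H$, where $C_W$ is the capacity of the sensor noise channel and $H$ is the entropy per position. Limited range gives a second limit. If a sensor of range $c$ covers $|\mathcal S_c|$ positions, then a target is seen by about $|\mathcal S_c|/R$ noisy sensors. The fraction $D$ of wrongly decoded positions is therefore at best exponentially small in $|\mathcal S_c|$. This paper finds how the two limits combine.

We use the model of Rachlin, Negi and Khosla [1], in which randomly dropped sensors act as an encoder for a Markov random field, and we optimize over the sensing functions. Let $C_c(D)$ be the resulting sensing capacity. For binary-input symmetric noise and any field of the form (2) below, we prove

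$$
\lim_{c\to\infty}C_c\big(e^{-\alpha|\mathcal S_c|}\big)=\Gamma(\alpha):=\min\left\{\frac{G(1)}{\alpha},\ \inf_{0<\rho\le1}G(\rho)\left(\frac1\alpha+\frac1{B(\rho)}\right)\right\}. \tag{1}
$$

Here $G$ is an explicit function of the noise, and $B$ is determined by the free energy of the field. No mixing or uniqueness assumption is needed.

The formula exhibits an effect that is absent on a line. A one-dimensional network of limited range is a trellis code, whose error exponent tends to zero as the rate approaches capacity. In the plane, if the field has finite specific heat, $\Gamma(\alpha)$ equals the Shannon limit on a whole interval $0<\alpha\le\alpha^*$.

For equiprobable fields and a binary symmetric channel with crossover probability $\epsilon$, more is true. Put $z=2\sqrt{\epsilon(1-\epsilon)}$, and let $N=|\mathcal S_c|/R$ be the mean number of sensors covering a position. At *every* fixed rate below capacity, the least achievable distortion as $c\to\infty$ is

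$$
e^{-(1-z)N/2+o(N)}\ \text{ with random positions},\qquad z^{N/2+o(N)}\ \text{ with planned positions}.
$$

The cause is geometric. A patch of errors of area $v$ is seen from a region of area at least about $v+2\sqrt{v|\mathcal S_c|}+|\mathcal S_c|$. The middle term, which is missing on a line, grows as fast as the fluctuations of the noise over the patch. A similar comparison of perimeter with fluctuations underlies the Imry–Ma argument [2].

Earlier work [1], [3] gave lower bounds on the sensing capacity of a prescribed sensing function, using counts of two-dimensional types that [3] describes as loose. Upper bounds for linear sensors appear in [4]. The one-dimensional exponent is due to Yudkin and Viterbi [5], [6], with expurgated versions in [7], [8]. The closest earlier idea is Forney's derivation of that exponent from block exponents, by optimizing over the length of an error event [9]. We know of no earlier determination of a planar exponent. Our results do not give the capacity of a prescribed sensing function or of a fixed range, and they do not address decoding complexity.

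Section II describes the model. Section III states and proves the capacity theorems. Section IV evaluates them for several environments.

## II. Sensor Network Model

Logarithms are natural, and bold letters denote fields. The environment is a $k\times k$ grid with circular boundary conditions. The target field $\boldsymbol F\in\{0,1\}^{k^2}$ has the Gibbs distribution

$$
P(\boldsymbol f)=Z^{-1}e^{-U(\boldsymbol f)},\qquad U(\boldsymbol f)=\sum_h\Phi\big((f_{h+v})_{|v|\le r_0}\big), \tag{2}
$$

where $\Phi$ is any real-valued function and $r_0$ is fixed. The pairwise fields of [1] have $r_0=1$. We write $\boldsymbol F_K$ for the restriction of $\boldsymbol F$ to a set $K$ of positions.

Let $\mathcal S_c=\{v\in\mathbb Z^2:|v|\le c\}$, so that $|\mathcal S_c|\sim\pi c^2$. A sensor has a position $h$ and a sensing function $\Psi:\{0,1\}^{\mathcal S_c}\to\mathcal X$. Its ideal output is $X=\Psi(\boldsymbol F_{h+\mathcal S_c})$. The observed output $Y$ is obtained from $X$ through a channel $W(y|x)$ with finite alphabets and capacity $C_W>0$, independently for different sensors. We call $W$ *binary-input symmetric* if $\mathcal X=\{0,1\}$ and $W(\bar y|1)=W(y|0)$ for some involution $y\mapsto\bar y$. The decoder knows the positions, functions and observed outputs of all $n$ sensors.

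In a *random network*, each sensor independently lands at a uniform position $h$ and draws its function from a distribution $\nu_h$. The family $(\nu_h)$ is the *design*. The identical sensors of [1] correspond to a single point mass, so our converse applies to them. Our achievability proof uses one distribution $\nu$ for all positions, but not a point mass.

In a *planned network*, the designer chooses all positions and functions. With equiprobable fields and linear functions, this is a tail-biting two-dimensional convolutional code whose taps may depend on position. It is the planar counterpart of the time-varying codes of [6]. Multidimensional convolutional codes have been studied mainly through their algebra, distances and decoding algorithms [10]–[12], and [11] raises the question of their coding power. Multidimensional spatial coupling was observed in [13] to improve robustness to bursts.

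## III. Sensor Network Capacity Theorems

The distortion of an estimate is the fraction of positions where it differs from $\boldsymbol F$. Let $P_e$ be the probability, over the field, the network and the noise, that the distortion is at least $D$. A rate $R$ is achievable if, with $n=\lceil k^2/R\rceil$, some sequence of designs and decoders has $P_e\to0$ as $k\to\infty$. The *sensing capacity* $C_c(D)$ is the supremum of achievable rates for random networks. We define $C_c^{\rm pl}(D)$ likewise for planned networks. Thus $k\to\infty$ is always taken before $c\to\infty$.

Like [1], our achievability proof applies Gallager's method [14] to the maximum a posteriori (MAP) decoder. However, we group errors by the region that they occupy rather than by type, and we choose Gallager's parameter separately for each region. The converse localizes the sphere-packing and zero-rate arguments of [15], [16]. Random placement makes the two sides agree without expurgation, as also happens for the Poisson channel [17]. The statement uses two functions. Throughout, $s=1/(1+\rho)$.

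*The field function $B$:* Define

$$
\psi(\beta)=\lim_{k\to\infty}\frac1{k^2}\ln\sum_{\boldsymbol f}e^{-\beta U(\boldsymbol f)},\qquad B(\rho)=(1+\rho)\psi(s)-\psi(1). \tag{3}
$$

The function $B$ is convex and $B(0)=0$. Put $H=B'(0+)$. Single-site conditional probabilities are bounded away from one, so $H>0$. If $\psi$ is differentiable at $1$, then $H$ is the limiting entropy per position. We say that the field has *finite specific heat* if $\psi$ is twice differentiable at $1$.

For a rectangle $A$, let $\mu_A$ be the Gibbs distribution on $A$ formed from the terms of $U$ that lie inside $A$. Put $B_A(\rho)=|A|^{-1}(1+\rho)\ln\sum\mu_A^s$, which is also convex. Deleting the terms that cross the boundaries of a tiling changes $U$ by at most a constant times the total perimeter. This standard observation gives the limit in (3), and also a constant $\kappa=\kappa(\Phi,r_0)$ with the following property. If $K$ is a disjoint union of rectangles $A$ with sides at least $m$, and $\mu$ is the law of $\boldsymbol F_K$ given any values outside $K$, then

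$$
\Big|\ln\frac{\mu}{\prod_A\mu_A}\Big|\le\frac{\kappa|K|}{m},\qquad |B_A(\rho)-B(\rho)|\le\frac\kappa m\quad(0\le\rho\le1). \tag{4}
$$

*The sensor function $G$:* For a distribution $Q$ on $\mathcal X$ with mutual information $I(Q,W)>0$, define

$$
q(y)=\sum_xQ(x)W(y|x)^s,\qquad E_0(\rho)=-\ln\sum_yq(y)^{1+\rho},\qquad G(\rho)=1-e^{-E_0(\rho)}. \tag{5}
$$

Gallager's function $E_0$ is increasing and concave [14], hence so is $G$. Also $G(0)=0$ and $G'(0)=I(Q,W)$. For binary-input symmetric $W$ we always take $Q$ uniform. In that case $G'(0)=C_W$ and $G(1)=(1-z)/2$, where $z=\sum_y\sqrt{W(y|0)W(y|1)}$.

Letting $\rho\to0$ in (1) shows that $\Gamma(\alpha)\le I(Q,W)/H$. Since $\Gamma(\alpha)$ is nonincreasing and $\alpha\Gamma(\alpha)$ is nondecreasing, $\Gamma$ is continuous.

**Theorem 1 (Sensing capacity for Markov random fields, large range).** *Let the field have distribution (2), and let $\alpha>0$.*

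*(a) For every $W$ and $Q$ as above,* $\liminf_{c\to\infty}C_c(e^{-\alpha|\mathcal S_c|})\ge\Gamma(\alpha)$.

*(b) Let $W$ be binary-input symmetric and let $R>\Gamma(\alpha)$. For all sufficiently large $c$, every sequence of designs and decoders for random networks of rate $R$ has $P_e\to1$ at distortion $e^{-\alpha|\mathcal S_c|}$. In particular, (1) holds.*

*Proof:* Steps 1–4 prove (a), and Steps 5–7 prove (b).

*Step 1: Geometry.* Fix an integer $m$, and let $c>\max(6m,r_0)$. Identify each position with the unit square centered on it, so that $|\cdot|$ denotes both cardinality and area. Cut the torus by horizontal and vertical lines into rectangular *cells* with sides between $m$ and $2m$. Each cell has diameter less than $3m$.

For a nonempty union of cells $K$, let $K^{(t)}$ be its open $t$-neighborhood. Let $K^-$ be the union of the cells meeting $K^{(c-6m)}$, and $K^+$ the union of those meeting $K^{(c+m)}$. Then
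$$K\subseteq K^-\subseteq K^+\subseteq K^{(c+4m)}.$$
A sensor in $K^-$ sees an entire cell of $K$. A sensor outside $K^+$ sees no position of $K$.

For $t'\ge t$ we have $|K^{(t')}|\le(t'/t)^2|K^{(t)}|$, an inequality going back to Kneser [18]. For a finite set, it follows by contracting each Voronoi region of the periodic lift toward its center by the factor $t/t'$. The general case follows by a monotone limit. Therefore

$$
|K^+|\le(1+\tau_c)|K^-|,\qquad \tau_c=\Big(\frac{c+4m}{c-6m}\Big)^2-1\xrightarrow[c\to\infty]{}0. \tag{6}
$$

Call $K$ a *cluster* if its cells form a connected graph when cells at distance at most $2c$ are joined. Then $K^+$ is connected in the graph that joins each cell to its eight neighbors. That graph has at most $(8e)^j$ connected sets of $j$ cells containing a given cell, and each such set has $2^j$ subsets. Since $16e\cdot e^{-5}<1/3$, whenever $\eta m^2\ge5$ and $J\ge0$ is an integer,

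$$
\sum_K e^{-\eta|K^+|}\le\tfrac12\,3^{-J}. \tag{7}
$$

The sum runs over clusters for which $K^+$ contains a given cell and has more than $J$ cells.

Finally, put $\Delta(K)=\big(\sqrt{|K^-|}-\sqrt{|K|}\big)^2$. If $K$ is a cluster, $K^+$ has at most $J$ cells, and $k$ is large in terms of $J,m,c$, then $K^+$ is isometric to a planar set. The Brunn–Minkowski inequality $|K^{(t)}|^{1/2}\ge|K|^{1/2}+\sqrt\pi\,t$ then gives

$$
\Delta(K)\ge\pi(c-6m)^2. \tag{8}
$$

*Step 2: From clusters to distortion.* Let $\mathcal E_K$ be the event that some field equal to $\boldsymbol F$ outside $K$, and different from $\boldsymbol F$ in every cell of $K$, has posterior probability at least that of $\boldsymbol F$.

Assume that the numbers and functions of the sensors at different positions are independent. Deterministic networks are included. Suppose that, for some $\alpha'>\alpha$ and some $\eta$ with $\eta m^2\ge5$, every cluster satisfies

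$$
\Pr[\mathcal E_K\mid\boldsymbol F_{K^c}]\le\exp\{-\alpha'\Delta(K)-\eta|K^+|\}. \tag{9}
$$

We claim that the MAP decoder then has $P_e\to0$ at distortion $2\delta$, where $\delta=e^{-\alpha'\pi(c-6m)^2}$. Note that $2\delta\le e^{-\alpha|\mathcal S_c|}$ for large $c$.

The cells on which the MAP estimate is wrong split into clusters at mutual distance greater than $2c$. No sensor and no term of $U$ involves two of them. The posterior ratio of the estimate to $\boldsymbol F$ is therefore a product with one factor per cluster. Each factor is at least one, since otherwise restoring $\boldsymbol F$ on that cluster would improve the estimate. Thus every wrongly decoded position lies in a cluster $K$ for which $\mathcal E_K$ occurs.

Fix $J$. Let $\xi_h$ indicate that $\mathcal E_K$ occurs for some cluster $K\ni h$ with at most $J$ cells in $K^+$. Define $\xi'_h$ likewise for larger clusters, and let $\bar\xi,\bar\xi'$ be the averages over $h$. By (7), (9) and Markov's inequality, $\Pr[\bar\xi'\ge\delta]\le3^{-J}/\delta$.

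There is an $L$, independent of $k$, such that the sets $K^+$ and $K^{(2c+1)}$ of all clusters in the definition of $\xi_h$ lie within distance $L$ of $h$. The field, sensors and outputs within that distance determine $\xi_h$. Given $\boldsymbol F_{K^c}$, the event $\mathcal E_K$ is independent of the sensors outside $K^+$ and their outputs. Hence (7)–(9) show that $\xi_h$ has conditional mean at most $\delta/2$, given everything farther than $L$ from $h$.

It follows that $\mathbb E[\xi_{h_1}\cdots\xi_{h_p}]\le(\delta/2)^p$ for positions pairwise more than $2L$ apart. So $\limsup_k\mathbb E\bar\xi^{\,p}\le(\delta/2)^p$ for every $p$, which forces $\Pr[\bar\xi\ge\delta]\to0$. Therefore $\limsup_kP_e\le3^{-J}/\delta$. Letting $J\to\infty$ proves the claim.

*Step 3: Choice of the parameter.* Let $a,b$ be positive continuous functions on $(0,\bar\rho]$, and let $0<\rho_0\le\bar\rho$. Suppose that

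$$
a>b\ \text{ on }(0,\rho_0),\qquad a(\bar\rho)\ge\alpha',\qquad \frac1a\le\frac1{\alpha'}+\frac1b\ \text{ on }(0,\bar\rho]. \tag{10}
$$

Then for each $K$ there is a $\rho\in[\rho_0,\bar\rho]$ with

$$
a(\rho)|K^-|-b(\rho)|K|\ge\alpha'\Delta(K). \tag{11}
$$

Indeed, put $\theta=\sqrt{|K|/|K^-|}\le1$. We need $a-\theta^2b\ge\alpha'(1-\theta)^2$.

If $a(\bar\rho)\ge\theta b(\bar\rho)$, take $\rho=\bar\rho$. Then $a-\theta^2b\ge a(1-\theta)\ge\alpha'(1-\theta)^2$.

Otherwise, continuity gives a $\rho\ge\rho_0$ with $a=\theta b$. There the last condition in (10) reads $a\ge\alpha'(1-\theta)$, and so $a-\theta^2b=a(1-\theta)\ge\alpha'(1-\theta)^2$.

*Step 4: Random sensing functions.* Let $R<\Gamma(\alpha)$. Choose $\alpha'>\alpha$ and $\lambda_0<\lambda<1/R$ with $1/\lambda_0<\Gamma(\alpha')$. Then $\lambda_0I(Q,W)>H$, and (10) holds for $a=\lambda_0G$, $b=B$, $\bar\rho=1$ and some $\rho_0$.

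The decoder keeps only a Poisson number of sensors, with mean $\lambda k^2$. This number is at most $n$ with probability tending to one. We may therefore assume independent Poisson($\lambda$) numbers of sensors at the positions. Let all values of each sensing function be independent with law $Q$. Only their pairwise independence will be used.

Fix a cluster $K$ and the field outside it, and let $\mu$ be the conditional law of $\boldsymbol F_K$. Write $\Psi_\ell(\boldsymbol f)$ for the ideal output of sensor $\ell$ under $\boldsymbol f$. For $0<\rho\le1$,

$$
\mathbf 1_{\mathcal E_K}\le\Bigg(\sum_{\boldsymbol f}\frac{\mu(\boldsymbol f_K)^s}{\mu(\boldsymbol F_K)^s}\prod_{\ell\text{ in }K^+}\frac{W(Y_\ell|\Psi_\ell(\boldsymbol f))^s}{W(Y_\ell|X_\ell)^s}\Bigg)^\rho ,
$$

where $\boldsymbol f$ equals $\boldsymbol F$ outside $K$ and differs from it in every cell of $K$.

Condition on $\boldsymbol F$, the positions and all pairs $(X_\ell,Y_\ell)$. The functions $\Psi_\ell$ remain independent. If sensor $\ell$ sees a difference between $\boldsymbol f$ and $\boldsymbol F$, as every sensor in $K^-$ does, its factor has mean $\phi_\ell=q(Y_\ell)/W(Y_\ell|X_\ell)^s$. Otherwise its factor is one. By Jensen's inequality, the conditional probability of $\mathcal E_K$ is at most

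$$
\mu(\boldsymbol F_K)^{-s\rho}\Big(\sum\mu^s\Big)^\rho\prod_{\ell\text{ in }K^-}\phi_\ell^\rho\prod_{\ell\text{ in }K^+\setminus K^-}\max(1,\phi_\ell)^\rho. \tag{12}
$$

The pairs $(X_\ell,Y_\ell)$ are i.i.d. with law $Q(x)W(y|x)$, independently of $\boldsymbol F$ and the positions. Hence $\mathbb E\phi_\ell^\rho=1-G(\rho)$ and $\mathbb E\max(1,\phi_\ell)^\rho\le2$. The product of the first two factors in (12) has mean $(\sum\mu^s)^{1+\rho}$. Using (4) and averaging over the Poisson counts,

$$
\Pr[\mathcal E_K\mid\boldsymbol F_{K^c}]\le\exp\Big\{\Big(B(\rho)+\frac{2\kappa}m\Big)|K|-\lambda G(\rho)|K^-|+\lambda|K^+\setminus K^-|\Big\}.
$$

Choose $\rho$ by Step 3, and put $4\eta=(\lambda-\lambda_0)G(\rho_0)$. By (6) and (11), the exponent is at most
$$-\alpha'\Delta(K)-\big(4\eta-2\kappa/m-\lambda\tau_c\big)|K^-|.$$
Take $m$ with $2\kappa/m\le\eta$ and $\eta m^2\ge5$. For all $c$ so large that $\tau_c\le\min(1,\eta/\lambda)$, this gives (9). Step 2 now proves (a).

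*Step 5: Reduction of the converse to one block.* Let $R>\Gamma(\alpha)$. Choose $0<\alpha'<\alpha$ and $\lambda>1/R$ with $1/\lambda>\Gamma(\alpha')$. A Poisson variable with mean $\lambda k^2$ is at least $n$ with probability tending to one, and extra sensors can be ignored. So it suffices to treat Poisson($\lambda$) numbers of sensors at the positions. Put $a=\lambda G$. By the definition of $\Gamma$, at least one of the following holds:

$$
\text{(i) }\ a(1)<\alpha';\qquad\quad\text{(ii) }\ \frac1{a(\rho)}>\frac1{\alpha'}+\frac1{B(\rho)}\ \text{ for some }\rho\in(0,1].
$$

In each case we will find, for large $c$, a block $A$ of diameter $O(c)$ such that

$$
\Pr\big[\hat{\boldsymbol F}_A\ne\boldsymbol F_A\mid\boldsymbol F_{A^c}\big]\ge e^{-\alpha'\pi c^2}. \tag{13}
$$

The bound will hold for all translates of $A$, all designs, and all estimators, even those that know $\boldsymbol F_{A^c}$.

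This implies (b). Place $\Omega(k^2/c^2)$ translates of $A$ so that no sensor and no term of $U$ involves two of them, and reveal the field outside their union. The blocks, each with the sensors that see it, are then conditionally independent.

Given the observations as well, any decoder errs on different blocks independently, and on each with at least the probability of the blockwise MAP rule. By (13), the number of wrong blocks thus stochastically dominates a binomial variable with success probability $e^{-\alpha'\pi c^2}$. With probability tending to one, the distortion is $\Omega(c^{-2}e^{-\alpha'\pi c^2})$. This exceeds $e^{-\alpha|\mathcal S_c|}$ for large $c$.

*Step 6: Case (i), small errors.* Let $A$ be an $m\times m$ square. It has $M=2^{m^2}$ configurations, whose conditional probabilities are bounded below independently of $c$. A binary function separates at most a fraction $M/(2(M-1))$ of the pairs of distinct configurations. Hence, for some pair, the mean number $w$ of sensors whose ideal outputs differ satisfies

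$$
w\le\frac{M}{2(M-1)}\,\lambda|A+\mathcal S_c|.
$$

Let $P_0,P_1$ be the laws of the observations under this pair, and let $\Lambda=\ln(P_0/P_1)$. The measure $\sqrt{P_0P_1}$ has mass $e^{-w(1-z)}$. After it is normalized, the numbers of separating sensors with each output $y$ are independent Poisson variables with means $w\sqrt{W(y|0)W(y|1)}$. By symmetry, $\Lambda$ then has mean zero, and its variance is $O(w)$. Jensen's inequality gives

$$
\sum\min(P_0,P_1)=\sum\sqrt{P_0P_1}\,e^{-|\Lambda|/2}\ge e^{-w(1-z)-O(\sqrt w)}. \tag{14}
$$

Since $G(1)=(1-z)/2$, the block error probability is at least $\exp\{-\frac M{M-1}a(1)\pi c^2-o(c^2)\}$. Taking $m$ large gives (13).

*Step 7: Case (ii), patches of errors.* Condition (ii) is open and $B$ is convex, so we may take $\rho\in(0,1)$ at which $B$ is differentiable. All functions below are evaluated at this $\rho$. Condition (ii) gives $a<B$. Maximizing a quadratic, it also gives

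$$
(1+t)^2a-t^2B\le\frac{aB}{B-a}<\alpha'\qquad\text{for all }t.
$$

By concavity and convexity, $0\le a'\le a/\rho<B/\rho\le B'$. We can therefore choose $t>0$ so that $t^2B'-(1+t)^2a'$ is positive and as small as we wish.

Let $B_m$ be the function $B_A$ of an $m\times m$ square. By (4) and convexity, $B_m\to B$ and $B_m'\to B'$ at $\rho$. So we can fix $t$ and $m$ with

$$
\gamma:=t^2B_m'-(1+t)^2a'>0,\qquad (1+t)^2a-t^2B_m+2\rho\gamma+\frac{t^2\kappa}m<\alpha'. \tag{15}
$$

Let $A$ be the union of the squares of an $m$-grid that lie in a disc of radius $tc$. Let $T$ be the set of positions in the concentric disc of radius $(1+t)c$. Then $|A|\sim t^2\pi c^2$ and $|T|\sim(1+t)^2\pi c^2$. Given $\boldsymbol F_{A^c}$, sensors outside $T$ carry no information about $\boldsymbol F_A$, and we discard them.

By (4), at the cost of a factor $e^{-\kappa|A|/m}$ in the error probability, we may replace the law of $\boldsymbol F_A$ by the product $\mu_0$ of the Gibbs laws of its squares. Let $P$ be the resulting joint law of $\boldsymbol F_A$ and the observations.

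Under $P$, given the field, the triples $(h,\Psi,y)$ describing the sensors form a Poisson process of intensity $\lambda\nu_h(\Psi)W(y|x)$, where $x$ is the ideal output. We introduce two other laws:

- Under $\tilde P$, the field $\boldsymbol F_A$ has law $\tilde\mu\propto\mu_0^s$, and the intensity is $\lambda\nu_h(\Psi)W(y|x)^sq(y)^\rho$.
- Under $\bar P$, the intensity is $\lambda\nu_h(\Psi)q(y)^{1+\rho}$, whatever the field.

By symmetry of $W$, both new intensities have mass $\lambda(1-G)$ per position. Given the field, the log-likelihood ratio of the observations under $\tilde P$ and $\bar P$ is thus
$$\imath=\sum_\ell\ln\frac{W(Y_\ell|X_\ell)^s}{q(Y_\ell)}.$$
Put $\Xi=-\ln\tilde\mu(\boldsymbol F_A)-\imath$. We have $\mu_0=\tilde\mu^{1+\rho}e^{|A|B_m}$, and the ratio of the intensities under $P$ and $\tilde P$ is $(W^s/q)^\rho$. Hence

$$
\frac{dP}{d\tilde P}=\exp\{-a|T|+B_m|A|-\rho\,\Xi\}. \tag{16}
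$$

Differentiating the definitions of $B_m$ and $G$ shows that, under $\tilde P$, the mean of $-\ln\tilde\mu(\boldsymbol F_A)$ is $|A|B_m'$ and the mean of $\imath$ is $|T|a'$. The first variable is a sum over independent squares. The second is compound Poisson, and by symmetry its law depends on neither the field nor the design. Both have variance $O(c^2)$. So $\Xi/(\pi c^2)\to\gamma$ in $\tilde P$-probability, uniformly over designs and outside values.

For any estimator and any $u$, the identity $\tilde\mu e^{\imath}=e^{-\Xi}$ gives

$$
\tilde P\big[\hat{\boldsymbol F}_A=\boldsymbol F_A,\ \Xi\ge u\big]\le e^{-u}\sum_{\boldsymbol f}\bar P\big[\hat{\boldsymbol F}_A=\boldsymbol f\big]=e^{-u}.
$$

Take $u=\gamma\pi c^2/2$. For large $c$, with $\tilde P$-probability at least $1/2$ the estimate is wrong and $\Xi\le2\gamma\pi c^2$. By (16), the original block error probability is at least

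$$
\tfrac12\exp\{-a|T|+B_m|A|-2\rho\gamma\pi c^2-\kappa|A|/m\}.
$$

By (15), this gives (13) and completes the proof. ∎

**Corollary (Positive exponent up to the Shannon limit).** *If the field (2) has finite specific heat, then for every channel $W$ with $C_W>0$ there is an $\alpha^*>0$ such that* $\lim_{c\to\infty}C_c(e^{-\alpha|\mathcal S_c|})=C_W/H$ *for all $0<\alpha\le\alpha^*$.*

*Proof:* Let $Q$ achieve capacity, and put $R^*=C_W/H$. By the definition of $\Gamma$, we have $\Gamma(\alpha)=R^*$ exactly when $\alpha\le\alpha^*$, where

$$
\frac1{\alpha^*}=\max\left\{\frac{R^*}{G(1)},\ \sup_{0<\rho\le1}\left(\frac{R^*}{G(\rho)}-\frac1{B(\rho)}\right)\right\}. \tag{17}
$$

Both $R^*/G(\rho)$ and $1/B(\rho)$ equal $1/(\rho H)+O(1)$, so $\alpha^*>0$. Theorem 1(a) gives the lower bound. For the upper bound, Fano's inequality shows that any rate achievable at distortion $D\le1/2$ satisfies $R\,(H-h_{\rm b}(D))\le C_W$, where $h_{\rm b}$ is the binary entropy. ∎

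For planned networks the proof needs one more ingredient. Poor choices of sensing functions now affect the exponent, and they must be avoided everywhere on an arbitrarily large grid. We do this with the Lovász local lemma.

**Theorem 2 (Sensing capacity for equiprobable fields, random and planned networks).** *Let all fields be equally likely. Let $W$ be the binary symmetric channel with crossover probability $\epsilon\in(0,1/2)$, and put $z=2\sqrt{\epsilon(1-\epsilon)}$. For every $\alpha>0$,*

$$
\lim_{c\to\infty}C_c\big(e^{-\alpha|\mathcal S_c|}\big)=\min\Big\{\frac{1-z}{2\alpha},\ \frac{C_W}{\ln2}\Big\}, \tag{18}
$$

$$
\lim_{c\to\infty}C^{\rm pl}_c\big(e^{-\alpha|\mathcal S_c|}\big)=\min\Big\{\frac{\ln(1/z)}{2\alpha},\ \frac{C_W}{\ln2}\Big\}. \tag{19}
$$

*Sensing functions that are linear over $\mathbb F_2$ suffice in (19).*

*Proof:* Here $B(\rho)=\rho\ln2$. Put $E_{\rm ex}=\frac12\ln(1/z)$. Define $E(\rho)=E_0(\rho)$ for $\rho\le1$, and for $\rho\ge1$ let $E(\rho)=-\rho\ln\frac{1+z^{1/\rho}}2$ be Gallager's expurgated function. Then $E$ is continuous and increases to $E_{\rm ex}$.

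*An inequality for the channel.* Let $\varphi$ be a bounded increasing function on $[0,\infty)$ with $\varphi(0)=0$, such that $g=(\varphi')^{-1/2}$ is convex and strictly increasing. We claim that

$$
\frac1{\varphi(u)}\le\frac1{\varphi(\infty)}+\frac1{u\,\varphi'(0)}\qquad(u>0). \tag{20}
$$

The line through $(0,g(0))$ and $(u,g(u))$, of slope $\sigma>0$, lies above $g$ on $[0,u]$ and below it afterwards. Integrating its inverse square gives
$$\varphi(u)\ge\frac u{g(0)g(u)},\qquad \varphi(\infty)-\varphi(u)\le\frac1{\sigma g(u)}.$$
The expression $1/x-1/(x+y)$ decreases in $x$ and increases in $y$. So $1/\varphi(u)-1/\varphi(\infty)\le g(0)g(u)/u-\sigma g(0)=g(0)^2/u$, which is (20).

To apply this to $E_0$, put $\ell=\frac12\ln\frac{1-\epsilon}\epsilon$ and $x=\ell/(1+\rho)$. Then $E_0=\ln\cosh\ell-(1+\rho)\ln\cosh x$, so $E_0(\infty)=\ln(1/z)$, and

$$
E_0'=x\tanh x-\ln\cosh x,\qquad E_0''=-\frac{x^3}{\ell\cosh^2x},\qquad E_0'''=\frac{x^4(3-2x\tanh x)}{\ell^2\cosh^2x}.
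$$

Convexity of $(E_0')^{-1/2}$ means $3(E_0'')^2\ge2E_0'E_0'''$. This is clear where $E_0'''\le0$. Elsewhere, use $2E_0'\le x\tanh x$, which follows from concavity of $\tanh$. It then suffices to have $2x(2+\cosh2x)\ge3\sinh2x$, and this holds term by term in the power series. Hence

$$
\frac1{E_0(\rho)}\le\frac1{\ln(1/z)}+\frac1{\rho C_W}. \tag{21}
$$

For $\rho\ge1$, write $E(\rho)=\rho\,\varphi(E_{\rm ex}/\rho)$ with $\varphi(u)=-\ln\frac{1+e^{-2u}}2$. Here $g(u)=\sqrt{(1+e^{2u})/2}$ is convex and strictly increasing, $\varphi'(0)=1$, and $\varphi(\infty)=\ln2\ge C_W$. Combining (20) with (21),

$$
\frac1{E(\rho)}\le\frac1{E_{\rm ex}}+\frac1{\rho C_W}\qquad\text{for all }\rho>0. \tag{22}
$$

*Random networks.* We have $1/G\le1+1/E_0$ and $1+1/\ln(1/z)\le2/(1-z)$. So (21) gives $1/G(\rho)\le1/G(1)+1/(\rho C_W)$. If $R$ is the right side of (18), it follows that $R/G(\rho)\le1/\alpha+1/B(\rho)$ for all $\rho\in(0,1]$. Thus $\Gamma(\alpha)=R$, and Theorem 1 gives (18).

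*Planned networks, achievability.* Let $R$ be below the right side of (19). Choose $\alpha'>\alpha$ and $\lambda_0<\lambda<1/R$ with $\lambda_0E_{\rm ex}>\alpha'$ and $\lambda_0C_W>\ln2$. By (22), conditions (10) hold for $a=\lambda_0E$, $b=B$, some $\rho_0>0$ and some finite $\bar\rho\ge1$. Put $6\eta=(\lambda-\lambda_0)E(\rho_0)$ and $\eta'=\eta/(2\bar\rho)$. Take $m$ with $\eta'm^2\ge5$ and $\lambda+m^{-2}\le1/R$.

Place $\lceil\lambda|A|\rceil$ sensors in each cell $A$, which uses at most $n$ sensors. Let each sensor independently report the parity of a uniformly random subset of its coverage, plus a uniformly random constant bit. Its values on distinct inputs are then uniform and pairwise independent.

Once the functions are fixed, $\mathcal E_K$ depends only on the noise. Let $p_K$ be its probability. It depends only on the subsets chosen by the sensors in $K^+$, so the constant bits can be dropped at the end.

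Choose $\rho$ for $K$ by Step 3. If $\rho\le1$, averaging (12) gives

$$
\mathbb Ep_K\le\exp\{B(\rho)|K|-\lambda E(\rho)|K^-|+(\lambda+1)|K^+\setminus K^-|\}.
$$

If $\rho>1$, use the Bhattacharyya bound $p_K\le\sum_{\boldsymbol e}z^{w(\boldsymbol e)}$. Here $\boldsymbol e$ ranges over the difference patterns supported in $K$ and nonzero in each of its cells, and $w(\boldsymbol e)$ counts the ideal outputs changed by $\boldsymbol e$. Each sensor in $K^-$ is changed independently with probability $1/2$. Therefore

$$
\big(\mathbb Ep_K^{1/\rho}\big)^\rho\le\Big(\sum_{\boldsymbol e}\mathbb Ez^{w(\boldsymbol e)/\rho}\Big)^\rho\le\exp\{B(\rho)|K|-\lambda E(\rho)|K^-|\}.
$$

For large $c$, by (6) and (11), both right sides are at most $\exp\{-\alpha'\Delta(K)-2\eta|K^+|\}$. By Markov's inequality, the event $\mathcal B_K$ that $p_K$ violates (9) has probability at most $x_K^2$, where $x_K=e^{-\eta'|K^+|}$.

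Write $K'\sim K$ if $K'^+$ and $K^+$ share a cell. The event $\mathcal B_K$ is independent of the family of all $\mathcal B_{K'}$ with $K'\not\sim K$. The local lemma [19] states that all these events can be avoided if $\Pr[\mathcal B_K]\le x_K\prod_{K'\sim K}(1-x_{K'})$ for every $K$.

If $K^+$ has $j$ cells, then (7) with $J=0$ gives $\sum_{K'\sim K}x_{K'}\le j/2$. Since each $x_{K'}\le1/2$, the product is at least $e^{-j}\ge x_K$. So some choice of linear functions satisfies (9) for all clusters, and Step 2 shows that $R$ is achievable.

*Planned networks, converse.* The bound $C_W/\ln2$ follows from Fano's inequality, as in the Corollary. Suppose that $R>E_{\rm ex}/\alpha$. For an $m\times m$ square $A$, let $n_A$ be the number of sensors that see it. As in Step 6, given $\boldsymbol F_{A^c}$, some pair of configurations of $A$ is separated by $w\le n_AM/(2(M-1))$ sensors.

With exactly $w$ separating sensors, the calculation (14) gives $z^we^{-O(\sqrt w)}$. So the probability of an error in $A$ is at least
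$$\kappa_m\exp\Big\{-\frac{M+1}{M-1}E_{\rm ex}\,n_A\Big\},$$
where $\kappa_m>0$ depends only on $m$ and $\epsilon$.

The average of $n_A$ over the $k^2$ translates of $A$ is $n|A+\mathcal S_c|/k^2$, and each position lies in $m^2$ translates. By Jensen's inequality, the expected distortion is at least

$$
\frac{\kappa_m}{m^2}\exp\Big\{-\frac{M+1}{M-1}E_{\rm ex}\frac n{k^2}|A+\mathcal S_c|\Big\}.
$$

Taking $m$, then $c$, then $k$ large, this exceeds $2D$, where $D=e^{-\alpha|\mathcal S_c|}$. The expected distortion is at most $D+P_e$, so $P_e$ does not tend to zero. ∎

The last argument bounds the expected distortion, so (19) also determines the bit error exponent. At every rate below capacity, the best position-dependent planar convolutional code on the binary symmetric channel has bit error probability $\exp\{-(E_{\rm ex}+o(1))|\mathcal S_c|/R\}$. Nonlinear codes of the same range do no better. The constant $E_{\rm ex}$ is the exponent of block codes at rate zero [15].

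## IV. Capacity Examples

We use the noise of the examples in [1], in which a binary output is flipped with probability $0.1$. Then $z=0.6$ and $C_W/\ln2\approx0.531$.

*Unstructured environments.* For equiprobable fields, the limiting capacity is approximately $\min(0.2/\alpha,\,0.531)$ with random positions and $\min(0.255/\alpha,\,0.531)$ with planned positions. It equals the Shannon limit up to $\alpha\approx0.377$ and $\alpha\approx0.481$, respectively.

*The environments of [1].* The fields plotted in [1] have a parameter $p$. For $1/2<p<1$ they are Ising ferromagnets in a nonzero external field, whose free energy is analytic in the temperature [20]. By the Corollary, each has limiting capacity exactly $C_W/H$ on an interval of exponents, whose endpoint is given by (17).

*Sparse environments.* Since $G(\rho)\le\rho C_W$, letting $\rho\to0$ in (17) gives $1/\alpha^*\ge\psi''(1)/(2H^2)$. For independent targets of density $d\to0$, we have $H\sim d\ln(1/d)$ and $\psi''(1)\sim d\ln^2(1/d)$. Hence $\alpha^*\le(2+o(1))d$. The first term of (1), however, stays above the Shannon limit until $\alpha$ is of order $d\ln(1/d)$. Between these scales, the capacity is set by the patches of errors in Step 7.

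*A critical environment.* Consider the zero-field Ising model at its critical temperature. By Onsager's solution [21], $\psi$ is continuously differentiable and $\psi''(\beta)=A_0\ln(1/|\beta-1|)+O(1)$ near $\beta=1$, for a constant $A_0>0$. Thus $B(\rho)=\rho H+\frac12A_0\rho^2\ln(1/\rho)+O(\rho^2)$. For $\rho\le\alpha\le1$ this gives

$$
G(\rho)\Big(\frac1\alpha+\frac1{B(\rho)}\Big)=\frac{C_W}H\Big[1+\rho\Big(\frac H\alpha-\frac{A_0}{2H}\ln\frac1\rho+O(1)\Big)\Big].
$$

For small $\alpha$ and $\rho\ge\alpha$, the left side exceeds $C_W/H$, because $G(\rho)/\alpha\ge\rho G(1)/\alpha$ dominates the logarithmic term. Minimizing over $\rho$ yields

$$
\frac{C_W}H-\Gamma(\alpha)=\exp\Big\{-\frac{2H^2}{A_0\,\alpha}+O(1)\Big\}\qquad(\alpha\to0).
$$

At the critical point, every positive exponent therefore costs some rate, so the hypothesis of the Corollary cannot be dropped. The cost is exponentially small in $1/\alpha$.

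## References

[1] Y. Rachlin, R. Negi, and P. Khosla, "Sensing capacity for Markov random fields," in *Proc. IEEE Int. Symp. Inform. Theory*, 2005. arXiv:cs/0508054.

[2] Y. Imry and S.-k. Ma, "Random-field instability of the ordered state of continuous symmetry," *Phys. Rev. Lett.*, vol. 35, 1975.

[3] Y. Rachlin, R. Negi, and P. Khosla, "The sensing capacity of sensor networks," *IEEE Trans. Inform. Theory*, vol. 57, 2011. arXiv:0901.2094.

[4] S. Aeron, M. Zhao, and V. Saligrama, "On sensing capacity of sensor networks for the class of linear observation, fixed SNR models," arXiv:0704.3434, 2007.

[5] H. L. Yudkin, *Channel State Testing in Information Decoding*, doctoral thesis, MIT, 1964.

[6] A. J. Viterbi, "Error bounds for convolutional codes and an asymptotically optimum decoding algorithm," *IEEE Trans. Inform. Theory*, vol. 13, 1967.

[7] A. J. Viterbi and J. P. Odenwalder, "Further results on optimal decoding of convolutional codes," *IEEE Trans. Inform. Theory*, vol. 15, 1969.

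[8] N. Merhav, "Error exponents of typical random trellis codes," arXiv:1903.01120, 2019.

[9] G. D. Forney, Jr., "Convolutional codes II. Maximum-likelihood decoding," *Information and Control*, vol. 25, 1974.

[10] E. Fornasini and M. E. Valcher, "Algebraic aspects of two-dimensional convolutional codes," *IEEE Trans. Inform. Theory*, vol. 40, 1994.

[11] L. Alfandary and D. Raphaeli, "Two-dimensional tail-biting convolutional codes," arXiv:1109.3876, 2011.

[12] Z. Abreu, J. Lieb, R. Pinto, and R. Simoes, "Optimal multidimensional convolutional codes," arXiv:2603.24546, 2026.

[13] R. Ohashi, K. Kasai, and K. Takeuchi, "Multi-dimensional spatially-coupled codes," arXiv:1302.1510, 2013.

[14] R. G. Gallager, *Information Theory and Reliable Communication*, Wiley, 1968.

[15] C. E. Shannon, R. G. Gallager, and E. R. Berlekamp, "Lower bounds to error probability for coding on discrete memoryless channels, I and II," *Information and Control*, vol. 10, 1967.

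[16] I. Csiszár, "Joint source-channel error exponent," *Problems of Control and Information Theory*, vol. 9, 1980.

[17] A. D. Wyner, "Capacity and error exponent for the direct detection photon channel, I and II," *IEEE Trans. Inform. Theory*, vol. 34, 1988.

[18] M. Kneser, "Über den Rand von Parallelkörpern," *Math. Nachr.*, vol. 5, 1951.

[19] N. Alon and J. H. Spencer, *The Probabilistic Method*, 4th ed., Wiley, 2016, Lemma 5.1.1.

[20] J. L. Lebowitz and O. Penrose, "Analytic and clustering properties of thermodynamic functions and distribution functions for classical lattice and continuum systems," *Commun. Math. Phys.*, vol. 11, 1968.

[21] L. Onsager, "Crystal statistics. I. A two-dimensional model with an order-disorder transition," *Phys. Rev.*, vol. 65, 1944.
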